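# Critical reweighting exponent for the identification of MIMO switched state-space models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reweighted sum-of-norms minimization extracts the submodels of a switched linear system one at a time. This paper asks how many modes it can separate when none of them dominates the data. We consider stable systems with measured state, Gaussian inputs and input-independent switching, and weights $(r+\zeta)^{-\gamma}$ of the residual norm $r$. For a constant regressor covariance and $s\ge3$ modes, the critical exponent is $s-2$. Above it, if $\zeta$ is small and the differences between submodels have large enough effective rank, the local minimizers of the expected cost are exactly the submodels. With small random perturbations, the iteration then recovers all of them from enough noise-free data, with high probability. At or below it, the iteration is trapped near the average model, for explicit systems and for large random ones. The usual choice $\gamma=1$ can thus fail with three modes. For equally frequent modes, an effective rank proportional to $s$ is enough, whereas with $m$ outputs and $m+3$ modes one system of effective rank $m$ traps every nonincreasing weight function.**

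## I. Introduction

When the continuous state of a switched linear system is measured, identification becomes a switched regression problem with a vector output. Bako, Le, Lauer and Bloch [1], extending [2], find one submodel by minimizing a sum of residual norms, remove its data, and repeat. Their recovery condition requires one mode to generate a majority of the samples. For the other cases they reweight the samples as in [3], with weights $1/(r+\zeta)$, and expect convergence to a submodel. An experiment with three equally frequent modes supports this expectation. They also argue that the outputs should be processed jointly, to keep the mode estimates consistent. This raises a quantitative question: how many modes can reweighting separate, and does that number grow with the number of outputs?

The existing analyses do not answer it. The convex step has been studied further in [4], and it tolerates a majority of errors when their directions are random and centered [5]. In a switched system, however, the errors are linear functions of the regressor. For subspace fitting, [6] identifies the global minimizer of an $\ell_p$ cost when one subspace outweighs the others. The closest result is that of Zilber and Nadler [7], who prove that a reweighted scheme succeeds from any initial point for two sufficiently imbalanced components, with a scalar output and infinite data. Global convergence of EM is known for two components [8]. For more components, EM [9] and trimmed least squares [10] are analyzed from a good initial point. Multiple outputs improve the signal-to-noise ratio in such analyses [11]. Algebraic and moment methods [12], [13] handle any number of modes by other means.

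We work with stable systems, Gaussian inputs, input-independent switching and weights $(r+\zeta)^{-\gamma}$. For a constant regressor covariance and $s\ge 3$ modes, we prove the following.

- If $\gamma>s-2$, $\zeta$ is small and the differences between submodels have large enough effective rank, then the expected cost has no spurious local minimizer. If $\gamma\le s-2$, the iteration can be trapped however large that rank is.
- For equally frequent modes, an effective rank of $2048s$ is enough. With $m$ outputs and $s\ge m+3$, some system of effective rank $m$ traps every nonincreasing weight function.

For well separated submodels, the number of modes that reweighting can be guaranteed to handle is therefore linear in the number of outputs. To our knowledge, this is the first guarantee for a reweighted scheme that covers any number of modes with neither a dominant mode nor a good initial point. The positive result also allows varying covariances, at the price of a larger exponent and rank. We make no claim of polynomial complexity, and the constants are not optimized.

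Three ideas are borrowed. The trace argument of Theorem 1 is in the spirit of Earnshaw's theorem in electrostatics. Regular simplices are known to create extra modes in Gaussian mixtures [14]. Random perturbations are a standard way of leaving saddle points [15].

Section II-A describes the scheme. Sections II-B and II-C prove recovery, for the expected cost and for finite noisy data. Section II-D establishes the limits. Section III treats examples, including random systems, and Section IV concludes.

## II. Reweighted identification of switched state-space models

We consider the switched linear system

$$
z(t)=M_{\sigma(t)}\varphi(t)+e(t),\qquad t=0,\dots,N-1, \tag{1}
$$

where

$$
z(t)=\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix},\quad
\varphi(t)=\begin{bmatrix}x(t)\\ u(t)\end{bmatrix},\quad
M_i=\begin{bmatrix}A_i&B_i\\ C_i&D_i\end{bmatrix}\in\mathbb R^{m\times d}.
$$

The signals $z$ and $\varphi$ are measured, and the mode $\sigma(t)\in\{1,\dots,s\}$ is not. The $m$ entries of $z$ are called the outputs, and the block $y$ may be absent. The noise is arbitrary, subject to $|e(t)|\le\bar e$. Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Distances between matrices are Frobenius distances.

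The following assumptions hold throughout.

- **(A1)** The switching signal is a fixed sequence, in which mode $i$ occupies a fraction $p_i\ge p>0$ of the instants. Random switching independent of $x(0)$ and $u$ is covered by conditioning.
- **(A2)** The state equation is uniformly exponentially stable along $\sigma$, with fixed constants.
- **(A3)** The vectors $x(0),u(0),u(1),\dots$ are independent, centered and Gaussian. Without noise, the covariance $\Sigma_t$ of $\varphi(t)$ satisfies $I\preceq\Sigma_t\preceq\kappa I$.

The lower bound in (A3) can be normalized by a fixed change of coordinates of $\varphi$, so $\kappa=1$ means a constant covariance. We call a system *input-normal* if $y$ is absent, $M_iM_i^\top=I$, $\|A_i\|_2<1$, and $x(0)$ and $u(t)$ are standard Gaussian. It then satisfies (A2), and (A3) with $\kappa=1$, for every switching signal.

Let $\delta,\Delta>0$ be such that, for all $i\ne j$,

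$$
\|M_i-M_j\|_F\ge\delta,\qquad \|M_i-M_j\|_2\le\Delta .
$$

The *effective rank* is $k=\delta^2/\Delta^2$. It is at most $m$.

### A. Reweighting scheme

A *weight function* is a positive, bounded, nonincreasing function $w$ on $[0,\infty)$. Put $\rho(r)=\int_0^rw$, $r_t(M)=|z(t)-M\varphi(t)|$, and

$$
J_N(M)=\frac1N\sum_t r_t(M),\qquad F_N(M)=\frac1N\sum_t\rho\big(r_t(M)\big).
$$

The scheme starts from a minimizer $M^{(0)}$ of $J_N$. Given a radius $\eta\ge0$, iteration $\ell$ draws $\Lambda$ uniformly in the ball $\|\Lambda\|_F\le\eta$. It sets $\tilde M=M^{(\ell)}+\Lambda$ if this lowers $F_N$, and $\tilde M=M^{(\ell)}$ otherwise. It then solves the convex problem

$$
M^{(\ell+1)}\in\arg\min_M\sum_t w\big(r_t(\tilde M)\big)\,r_t(M). \tag{2}
$$

Our main interest is in the weights

$$
w(r)=(r+\zeta)^{-\gamma},\qquad \zeta>0. \tag{3}
$$

The algorithm of [1] is the case $\gamma=1$, $\eta=0$.

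**Notations.** Write $H_i=M-M_i$. Let $J$ and $F$ be the expectations of $J_N$ and $F_N$ for noise-free data. Thus

$$
F(M)=\sum_{i=1}^s p_i\,\mathbb E_i\,\rho(|H_i\varphi|), \tag{4}
$$

where, under $\mathbb E_i$, $\varphi$ follows a mixture of centered Gaussian laws with covariances between $I$ and $\kappa I$. For the weights (3), we set

$$
\psi(r)=\frac{w(r)}r,\qquad \beta(r)=-\frac{r\psi'(r)}{\psi(r)}=1+\frac{\gamma r}{r+\zeta}.
$$

The first lemma rests on the majorization argument of [3].

*Lemma 1:* The sequence $F_N(M^{(\ell)})$ is nonincreasing. Suppose that $\|M^{(0)}-\bar M\|_F<a$, and that $F_N>F_N(M^{(0)})$ on the shell $a\le\|M-\bar M\|_F\le a+\eta$. Then all iterates stay at distance less than $a$ from $\bar M$.

*Proof:* Since $\rho$ is concave, the convex function

$$
F_N(\tilde M)+\frac1N\sum_tw(r_t(\tilde M))\big(r_t(M)-r_t(\tilde M)\big)
$$

bounds $F_N(M)$ from above, with equality at $\tilde M$. It is minimized at $M^{(\ell+1)}$. Hence $F_N\le F_N(\tilde M)$ on the whole segment from $\tilde M$ to $M^{(\ell+1)}$, and this segment cannot meet the shell. An accepted perturbation can neither land in the shell nor jump over it. ∎

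For the weights (3), we also need the margins

$$
\Gamma_{N,j}(M,\Lambda)=\frac1N\sum_{\sigma(t)=j}w(r_t(M))|\Lambda\varphi(t)|-\frac1N\sum_{\sigma(t)\ne j}w(r_t(M))|\Lambda\varphi(t)|,
$$

and their noise-free expectations $\Gamma_j$.

*Lemma 2:* Let $K$ be a bounded set of matrices and let $\alpha>0$. There are $C,\bar e_0>0$, independent of $N$ and $\sigma$, for which the following holds with probability at least $1-C/N$. For every noise with $\bar e\le\bar e_0$, the functions $J_N$, $F_N$ and, for the weights (3), $\Gamma_{N,j}$ are within $\alpha$ of $J$, $F$ and $\Gamma_j$, uniformly in $M\in K$ and $\|\Lambda\|_F=1$.

*Proof:* By (A2) and (A3), the stacked noise-free regressors are a linear image of a standard Gaussian vector, with gain bounded independently of $N$ and $\sigma$. Each of the three functions is an average of terms $f_t(\varphi(t))$ with $|\nabla f_t|\le C(1+|\varphi(t)|)$, and so is $N^{-1}\sum_t|\varphi(t)|^2$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ bounds their variances by $C/N$.

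On the event $N^{-1}\sum_t|\varphi(t)|^2\le\kappa d+1$, the three functions have a fixed Lipschitz constant in $(M,\Lambda)$. Chebyshev's inequality on a finite net then gives the noise-free claim. By (A2), the noise moves every regressor and residual by $O(\bar e)$. On the same event, it therefore moves each average by $O(\bar e)$. ∎

### B. Recovery above the critical exponent

In this subsection and the next, the weights are given by (3) with $\gamma\ge1$. Define

$$
\theta=\Big(\frac p{2\sqrt\kappa}\Big)^{1/\gamma},\qquad r_0=\frac{\theta\delta}{3\sqrt\kappa}.
$$

We assume that, for some $\varepsilon\in(0,1)$,

$$
(1-\varepsilon)(\gamma+1)\ge\kappa(s-1),\qquad
k\ge\frac{256\,\kappa^2(\gamma+1)}{\varepsilon\,\theta^2},\qquad
\zeta\le\frac{\varepsilon r_0}4. \tag{5}
$$

For $\kappa=1$, the first inequality can be met exactly when $\gamma>s-2$. The results of this subsection hold for every cost of the form (4), whatever the mixtures.

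We begin with the effect of reweighting on the covariance. For a matrix $H$ with singular values $\lambda_l$, let

$$
\omega_H(\tau)=\sum_l\frac{\tau\lambda_l^2}{1+\tau\lambda_l^2}.
$$

*Lemma 3:* Let $\operatorname{rank}H\ge2$, and define $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E_i[\psi(|H\varphi|)\,\cdot\,]/\mathbb E_i\psi(|H\varphi|)$. There is a probability measure $\mu$ on $[0,\infty)$ such that

$$
\int(I+\tau H^\top H)^{-1}d\mu(\tau)\preceq\tilde{\mathbb E}[\varphi\varphi^\top]\preceq\kappa I,\qquad \int\omega_H\,d\mu\le\gamma+1. \tag{6}
$$

*Proof:* The function $q\mapsto\psi(\sqrt q)=q^{-1/2}(\zeta+\sqrt q)^{-\gamma}$ is a product of completely monotone functions. By Bernstein's theorem, $\psi(r)=\int e^{-\tau r^2/2}\nu(d\tau)$ for a positive measure $\nu$. Let $\mu(d\tau)$ be proportional to $\mathbb E_i[e^{-\tau|H\varphi|^2/2}]\,\nu(d\tau)$. The normalizing constant $\mathbb E_i\psi(|H\varphi|)$ is finite because $\operatorname{rank}H\ge2$.

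Multiplying the density of $\mathcal N(0,\Sigma)$ by $e^{-\tau|H\varphi|^2/2}$ gives, after normalization, a centered Gaussian law with covariance $(\Sigma^{-1}+\tau H^\top H)^{-1}$. This matrix lies between $(I+\tau H^\top H)^{-1}$ and $\kappa I$, which proves the first claim.

Next, $\beta(r)\psi(r)=\int\tau r^2e^{-\tau r^2/2}\nu(d\tau)$. The same lower bound on the covariance gives $\tilde{\mathbb E}\beta(|H\varphi|)\ge\int\omega_H\,d\mu$. Finally, $\beta\le\gamma+1$. ∎

The next lemma shows that, near any submodel, its samples carry most of the weight.

*Lemma 4:* If $\|M-M_j\|_F\le r_0$, then $\Gamma_j(M,\Lambda)\ge\frac12\delta^{-\gamma}\|\Lambda\|_F$ for all $\Lambda$.

*Proof:* Let $\|\Lambda\|_F=1$, and fix one Gaussian component of the law of $\varphi$. Writing $|\Lambda\varphi|^2$ as a weighted sum of squared standard Gaussians, concavity of the square root gives

$$
\mathbb E|\Lambda\varphi|\ge\sqrt{2/\pi}\,\big(\mathbb E|\Lambda\varphi|^2\big)^{1/2}\ge\sqrt{2/\pi}. \tag{7}
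$$

By (7) and the Cauchy–Schwarz inequality, $\mathbb E[|H_j\varphi||\Lambda\varphi|]/\mathbb E|\Lambda\varphi|\le\sqrt{\pi\kappa/2}\,r_0$. By (5), $\sqrt{\pi\kappa/2}\,r_0+\zeta\le0.6\,\theta\delta$. Apply Jensen's inequality to the convex function $w$, under the probability with density proportional to $|\Lambda\varphi|$. Averaging over the components, we obtain

$$
p_j\mathbb E_j\big[w(|H_j\varphi|)|\Lambda\varphi|\big]\ge p\sqrt{2/\pi}\,(0.6\,\theta\delta)^{-\gamma}\ge\tfrac32\sqrt\kappa\,(0.6\,\delta)^{-\gamma}. \tag{8}
$$

Now let $i\ne j$. Let $\bar\lambda_l$ be the singular values of $H_i$ truncated at $\Delta$, and put $k'=\sum_l\bar\lambda_l^2/\Delta^2$. By Mirsky's inequality, the ordered singular values of $H_i$ and of $M_j-M_i$ are at Euclidean distance at most $\|H_j\|_F$. Truncation does not increase this distance and leaves the latter values unchanged. Hence $k'\Delta^2\ge(\delta-r_0)^2\ge4\delta^2/9$. By concavity of the logarithm,

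$$
\mathbb E_ie^{-\tau|H_i\varphi|^2/2}\le\prod_l(1+\tau\bar\lambda_l^2)^{-1/2}\le(1+\tau\Delta^2)^{-k'/2}.
$$

Integrating against $\tau^{\gamma-1}d\tau$ gives, with $\Gamma(\cdot)$ denoting Euler's function,

$$
\mathbb E_i|H_i\varphi|^{-2\gamma}\le(2\Delta^2)^{-\gamma}\frac{\Gamma(k'/2-\gamma)}{\Gamma(k'/2)}\le(k'\Delta^2-2\gamma\Delta^2)^{-\gamma}\le(0.6\,\delta)^{-2\gamma}.
$$

The second step uses the log-convexity of Euler's function and $\gamma\ge1$. The third uses $2\gamma\Delta^2\le\delta^2/128$.

By Cauchy–Schwarz, $\mathbb E_i[w(|H_i\varphi|)|\Lambda\varphi|]\le\sqrt\kappa\,(0.6\,\delta)^{-\gamma}$. Multiplying by $p_i$, summing over $i\ne j$ and subtracting from (8) proves the lemma. ∎

At a matrix $M\notin\{M_1,\dots,M_s\}$, the cost $F$ is differentiable by dominated convergence, with

$$
\nabla F(M)=\sum_iG_i,\qquad G_i=p_i\,\mathbb E_i\big[\psi(|H_i\varphi|)\,H_i\varphi\varphi^\top\big]. \tag{9}
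$$

We call $M$ a *spurious critical point* if this gradient vanishes. At such a point, no $H_i$ can have a large singular value.

*Lemma 5:* At a spurious critical point, $\|H_i\|_2\le4\sqrt\kappa\,\Delta$ for all $i$.

*Proof:* Put $\tau_0=1/(16\kappa\Delta^2)$ and

$$
b(H)=\sum_l\min(1,\tau_0\lambda_l^2)=\min_L\big\{\operatorname{rank}L+\tau_0\|H-L\|_F^2\big\},
$$

where the equality is the Eckart–Young theorem. The second expression shows that $b(H-H')\le2b(H)+2b(H')$.

Choose $j$ minimizing $b(H_j)$. For $i\ne j$, we have $4b(H_i)\ge b(M_j-M_i)\ge k/(16\kappa)$. Consequently,

$$
\omega_{H_i}(\tau_0)\ge\tfrac12b(H_i)\ge\frac k{128\kappa}\ge2(\gamma+1).
$$

In particular, $\operatorname{rank}H_i\ge2$. Apply Lemma 3 to $H_i$. Since $\omega_{H_i}$ is increasing, Markov's inequality gives $\mu([0,\tau_0])\ge1/2$.

Suppose that $\lambda=\|H_j\|_2\ge3\sqrt\kappa\,\Delta$, and let $v$ be a corresponding unit left singular vector. Put $X_i=v^\top H_i\varphi$. For $i\ne j$, we have $|H_i^\top v|\ge\lambda-\Delta$ and $\|H_i\|_2\le\lambda+\Delta$. So (6) yields

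$$
\tilde{\mathbb E}X_i^2\ge\frac{(\lambda-\Delta)^2}{2\big(1+\tau_0(\lambda+\Delta)^2\big)}\ge\kappa\Delta^2\ge\tilde{\mathbb E}(X_i-X_j)^2.
$$

The middle inequality follows from $(\lambda-\Delta)^2\ge4\kappa\Delta^2$ and $(\lambda+\Delta)^2\le4(\lambda-\Delta)^2$. As $2X_iX_j\ge X_i^2-(X_i-X_j)^2$, we get $\tilde{\mathbb E}[X_iX_j]\ge0$, that is, $\langle G_i,vv^\top H_j\rangle\ge0$.

On the other hand, $\langle G_j,vv^\top H_j\rangle=p_j\mathbb E_j[\psi(|H_j\varphi|)X_j^2]>0$. This contradicts $\sum_iG_i=0$. Hence $\|H_j\|_2<3\sqrt\kappa\,\Delta$, and the triangle inequality completes the proof. ∎

*Theorem 1:* Assume (A1), (A3), $\gamma\ge1$ and (5). Then the local minimizers of $F$ are exactly $M_1,\dots,M_s$. At every spurious critical point, $F$ has a negative second derivative in some direction.

*Proof:* If $0<\|H_j\|_F\le r_0$, then (9) and Lemma 4 give $\langle\nabla F(M),H_j\rangle\ge\Gamma_j(M,H_j)>0$. Thus $M_j$ is a strict local minimizer, and no spurious critical point lies within distance $r_0$ of it.

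Let $M$ be a spurious critical point. By Lemma 5 and (5), for every $i$,

$$
\frac{(\gamma+1)\|H_i\|_2^2}{\|H_i\|_F^2}\le\frac{16\kappa(\gamma+1)\Delta^2}{r_0^2}\le\frac{9\varepsilon}{16}. \tag{10}
$$

In particular, $\operatorname{rank}H_i\ge2$. Under $\mathbb E_i$, write $r=|H_i\varphi|$, $\psi=\psi(r)$ and $\beta=\beta(r)$. The second derivative of $F$ along $\Lambda$ is

$$
F''[\Lambda]=\sum_ip_i\,\mathbb E_i\Big[\psi|\Lambda\varphi|^2-\frac{\beta\psi}{r^2}\langle H_i\varphi,\Lambda\varphi\rangle^2\Big].
$$

Differentiation under the expectation is legitimate, since the difference quotients of the first derivative are bounded by the integrable function $C|\Lambda\varphi|^2(1+1/r)$.

Define

$$
W_i=p_i\mathbb E_i\psi,\qquad R_i^2=\frac{\mathbb E_i[\psi r^2]}{\mathbb E_i\psi},\qquad Q_i=p_i\mathbb E_i\Big[\frac{\psi r^2}\beta\Big].
$$

We bound the first term of $F''$ by (6), and the second by Cauchy–Schwarz:

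$$
F''[\Lambda]\le\kappa\Big(\sum_iW_i\Big)\|\Lambda\|_F^2-\sum_i\frac{\langle G_i,\Lambda\rangle^2}{Q_i}. \tag{11}
$$

The last sum is a nonnegative quadratic form with trace $\sum_i\|G_i\|_F^2/Q_i$. Because $\sum_iG_i=0$, its rank is at most $s-1$, so its largest eigenvalue is at least its trace divided by $s-1$. It therefore suffices to prove that

$$
\|G_i\|_F^2/Q_i>\kappa(s-1)W_i\quad\text{for every }i. \tag{12}
$$

From $\beta\ge(\gamma+1)r/(r+\zeta)$ and Cauchy–Schwarz, we get $Q_i\le W_i(R_i^2+\zeta R_i)/(\gamma+1)$. From $\langle G_i,H_i\rangle=W_iR_i^2$, we get $\|G_i\|_F\ge W_iR_i^2/\|H_i\|_F$. Together,

$$
\frac{\|G_i\|_F^2}{Q_i}\ge(\gamma+1)W_i\,\frac{R_i^2/\|H_i\|_F^2}{1+\zeta/R_i}. \tag{13}
$$

With $\lambda_l$ the singular values of $H_i$, (6) and (10) give

$$
R_i^2\ge\int\sum_l\frac{\lambda_l^2}{1+\tau\lambda_l^2}\,d\mu\ge\|H_i\|_F^2-\|H_i\|_2^2\int\omega_{H_i}\,d\mu\ge\Big(1-\frac{9\varepsilon}{16}\Big)\|H_i\|_F^2.
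$$

Hence $R_i\ge\sqrt7\,r_0/4$, and $\zeta/R_i\le\varepsilon/\sqrt7\le7\varepsilon/16$. The fraction in (13) is then at least $(1-9\varepsilon/16)/(1+7\varepsilon/16)$, which exceeds $1-\varepsilon$. The first inequality of (5) now gives (12). ∎

Inequality (11) explains the threshold. Reweighting creates negative curvature with a total strength of about $\gamma+1$. At a critical point, this strength is spread over at most $s-1$ directions.

### C. Finite data in the presence of noise

*Theorem 2:* Assume (A1)–(A3), $\gamma\ge1$ and (5), and fix $0<\eta\le r_0/2$. There are $C,\bar e_0>0$, independent of $N$ and $\sigma$, such that the following holds with probability at least $1-C/N$ over $x(0)$ and $u$, for every noise with $\bar e\le\bar e_0$. After a number of iterations whose expectation over the perturbations is at most $C$, all iterates satisfy

$$
\|M^{(\ell)}-M_j\|_F\le8(\delta/\zeta)^\gamma\,\bar e \tag{14}
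$$

for one and the same $j$. Without noise they equal $M_j$, and repeating the scheme on the remaining data yields all $s$ submodels.

*Proof:* We work on the event of Lemma 2, with $K$ and $\alpha$ chosen as the proof proceeds.

*Boundedness.* By (7), $J(M)\ge\sqrt{2/\pi}\,(\|M\|_F-\max_i\|M_i\|_F)$. So $J\ge J(0)+1$ on a sphere of some fixed radius $L$. For small $\alpha$, convexity of $J_N$ gives $\|M^{(0)}\|_F<L$.

On this ball, Jensen's inequality bounds $F$ by a constant smaller than $\sup\rho$. Moreover, $\mathbb P(|H\varphi|\le R)\le R/\|H\|_2$, so $F(M)\to\sup\rho$ as $\|M\|_F\to\infty$, uniformly in $\sigma$. For small $\alpha$, Lemma 1 therefore confines the iterates to a ball of some fixed radius $L'$. We take for $K$ the ball of radius $L'+r_0$, enlarged if necessary to contain the $M_i$.

*Progress.* Costs of the form (4) are indexed by the probability measures on $\{1,\dots,s\}\times\{I\preceq\Sigma\preceq\kappa I\}$ that give mass at least $p$ to each mode. These measures form a weakly compact set. The gain

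$$
F(M)-\min_{\|\Lambda\|_F\le\eta}F(M+\Lambda)
$$

is jointly continuous in the measure and in $M$. By Theorem 1, it is positive unless $M$ is a submodel. For small $\alpha$, it is thus at least $4\alpha$ whenever $\|M\|_F\le L'$ and $M$ is at distance at least $r_0/2$ from all submodels.

Since $F$ is $w(0)\sqrt\kappa$-Lipschitz, a uniform perturbation of such an $M$ lowers $F$ by $3\alpha$ with probability at least some fixed $q>0$. It then lowers $F_N$ by at least $\alpha$. As $F_N\ge0$, the expected time to come within $r_0/2$ of some $M_j$ is at most $F_N(M^{(0)})/(\alpha q)$, which is bounded.

*Capture.* At that time, $\|\tilde M-M_j\|_F\le r_0$. Put $\Lambda=M^{(\ell+1)}-M_j$. The difference $r_t(M^{(\ell+1)})-r_t(M_j)$ is at least $|\Lambda\varphi(t)|-2\bar e$ if $\sigma(t)=j$, and at least $-|\Lambda\varphi(t)|$ otherwise. Optimality in (2) and Lemma 4, with $\alpha\le\delta^{-\gamma}/4$, give

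$$
0\ge\Gamma_{N,j}(\tilde M,\Lambda)-2\zeta^{-\gamma}\bar e\ge\tfrac14\delta^{-\gamma}\|\Lambda\|_F-2\zeta^{-\gamma}\bar e.
$$

This is (14). For small $\bar e_0$, the bound is at most $r_0/2$, so the same argument applies at every later iteration.

*Other submodels.* Without noise, the samples with $r_t(M_j)=0$ are almost surely those of mode $j$. After their removal, (5) still holds. The proof of Lemma 2 applies to the samples of any nonempty subset of the modes, and a union bound over these subsets concludes. ∎

The constants of Theorem 2 come from a compactness argument. They depend on the system and on $\gamma$, $\zeta$ and $\eta$, and we do not estimate them.

### D. Limits of reweighting

Let $s\ge3$, and let $v_1,\dots,v_s\in\mathbb R^{s-1}$ be the unit vertices of a regular simplex centered at the origin, none of them on the first coordinate axis. The *simplex system* is the input-normal system with $m$ states, $(s-2)m$ inputs and

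$$
M_i=[A_i\ \ B_i]=v_i^\top\otimes I_m.
$$

It has the largest possible effective rank, $k=m$, and it satisfies

$$
M_iM_i^\top=I,\qquad\sum_iM_i=0,\qquad\frac1s\sum_iM_i^\top M_i\preceq\frac I{s-1}. \tag{15}
$$

From now on the data are noise-free and $p_i\to1/s$ as $N\to\infty$. When $\kappa=1$, $F$ and $J$ then converge to the costs with $p_i=1/s$, for which we keep the same symbols.

*Theorem 3:* For the simplex system, suppose that either

(i) $s\ge m+3$ and $w$ is any weight function, or

(ii) $w$ is given by (3), with $0\le\gamma\le s-2$ and any $\zeta>0$.

Then $0$, which is not a submodel, is a strict local minimizer of $F$. For every sufficiently small $a>0$ and every $\eta\in[0,a]$, all iterates satisfy $\|M^{(\ell)}\|_F<a$ with probability tending to one as $N\to\infty$.

*Proof:* Let $\rho_j=\mathbb E\rho(|\xi|)$, where $\xi$ is standard Gaussian in $\mathbb R^j$. As $\rho$ is increasing, the numbers $g_1=\rho_{m+2}-\rho_m$ and $g_2=\rho_{m+4}-\rho_{m+2}$ are positive.

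For a small symmetric matrix $E$, the density of $\mathcal N(0,I_m+E)$ with respect to $\mathcal N(0,I_m)$ is, up to second order,

$$
1+\tfrac12(y^\top Ey-\operatorname{tr}E)+\tfrac18(y^\top Ey-\operatorname{tr}E)^2+\tfrac14\operatorname{tr}E^2-\tfrac12y^\top E^2y.
$$

Its average over the sphere $|y|^2=q$ is

$$
1+\frac{\operatorname{tr}E}2\Big(\frac qm-1\Big)+\frac{(\operatorname{tr}E)^2+2\operatorname{tr}E^2}8\Big(\frac{q^2}{m(m+2)}-\frac{2q}m+1\Big).
$$

Multiplying the $\chi^2_m$ density by $q/m$ and by $q^2/(m(m+2))$ gives the $\chi^2_{m+2}$ and $\chi^2_{m+4}$ densities. The expectation of $\rho(|y|)$ is smooth in $E$, so under $\mathcal N(0,I_m+E)$,

$$
\mathbb E\rho(|y|)=\rho_m+\frac{g_1}2\operatorname{tr}E+\frac{g_2-g_1}8\big((\operatorname{tr}E)^2+2\operatorname{tr}E^2\big)+O(\|E\|_F^3).
$$

The residual $(M-M_i)\varphi$ has covariance $I-2S_i+MM^\top$, where $S_i$ is the symmetric part of $MM_i^\top$. Since $\sum_iS_i=0$,

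$$
F(M)-F(0)=\frac{g_1}2\|M\|_F^2-\frac{g_1-g_2}2\,T(M)+O(\|M\|_F^3), \tag{16}
$$

where

$$
T(M)=\frac1s\sum_i\big((\operatorname{tr}S_i)^2+2\|S_i\|_F^2\big).
$$

By (15),

$$
0\le T(M)\le\frac{m+2}s\sum_i\|MM_i^\top\|_F^2\le\frac{m+2}{s-1}\|M\|_F^2.
$$

In case (i), $T(M)\le\|M\|_F^2$, so the quadratic part of (16) is at least $\frac12\min(g_1,g_2)\|M\|_F^2$.

In case (ii), let $r$ be the norm of a standard Gaussian vector in $\mathbb R^{m+2}$. The $\chi^2$ densities satisfy $2f_{j+2}'=f_j-f_{j+2}$. Integration by parts thus gives $g_1=\mathbb E\psi(r)$ and $g_2=\mathbb E[r^2\psi(r)]/(m+2)$. Gaussian integration by parts gives $\mathbb E[r^2\psi]=(m+2)\mathbb E\psi-\mathbb E[\beta\psi]$. Since $\beta<s-1$ everywhere,

$$
(m+2)(g_1-g_2)=\mathbb E[\beta\psi]<(s-1)g_1.
$$

The quadratic part of (16) is again positive definite.

In both cases, $F(M)\ge F(0)+c\|M\|_F^2$ for $\|M\|_F\le2a$, with $c>0$ and $a$ small. The same holds for $J$, which is case (ii) with $\gamma=0$.

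Choose $0<a'<a$ with $w(0)a'<ca^2/2$. By Lemma 2 and the convexity of $J_N$, we have $\|M^{(0)}\|_F<a'$ with probability tending to one. As $F$ is $w(0)$-Lipschitz, this gives $F(M^{(0)})\le F(0)+ca^2/2$, whereas $F\ge F(0)+ca^2$ on the shell $a\le\|M\|_F\le2a$. Lemmas 2 and 1 complete the proof. ∎

Theorems 1 and 3(ii) identify $s-2$ as the critical exponent for $\kappa=1$. They also determine, up to a constant factor, how many modes can be separated.

*Corollary 1:* Let $\kappa=1$ and let the $s\ge3$ modes be equally frequent.

(i) If $k\ge2048s$, then Theorems 1 and 2 apply with $\gamma=2s$ and any $\zeta\le\delta/40$.

(ii) If $s\ge m+3$, some system with $m$ outputs and $k=m$ traps every weight function.

(iii) If $s\ge4$ and $m\ge2048s$, the simplex system is identified by processing its outputs jointly. On the same data, the scheme applied to any single output is trapped for every weight function.

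*Proof:* For (i), take $\varepsilon=(s+2)/(2s+1)$. Then $(1-\varepsilon)(\gamma+1)=s-1$, $(\gamma+1)/\varepsilon<4s$ and $\varepsilon>1/2$. For $p=1/s$, we have $\theta^2=(2s)^{-1/s}\ge1/2$. So (5) holds, and it still holds for $p$ slightly below $1/s$.

Statement (ii) is Theorem 3(i). For (iii), the first claim follows from (i). For the second, the rows of the $M_i$ with a given index satisfy (15) with $m=1$, and (15) is all that the proof of Theorem 3 uses about these matrices. ∎

## III. Examples

The examples below are treated analytically.

*Three modes.* For $m=1$ and $s=3$, a simplex system is given by

$$
x(t+1)=u(t),\qquad x(t+1)=\pm\tfrac{\sqrt3}2\,x(t)-\tfrac12\,u(t).
$$

By Theorem 3(ii), for every $\zeta>0$, the algorithm of [1] stays near the zero model with probability tending to one. This does not conflict with the experiment of [1]. Three modes are exactly critical for $\gamma=1$, and the curvature of this trap vanishes as $\zeta\to0$.

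*Few inputs.* The linear limit on $s$ is not caused by the many inputs of the simplex system. Let $P_1,\dots,P_m$ be the cyclic shift matrices of order $m$. Let $f_1,f_2,f_3$ be an orthonormal basis of $\mathbb R^3$ with no vector on the first axis. The $s=6m$ matrices $\pm f_a^\top\otimes P_b$ define an input-normal system with $2m$ inputs and $k=m/2$.

Up to sign, these matrices are orthogonal with squared norm $m$, so the average of $(\operatorname{tr}S_i)^2$ is at most $\|M\|_F^2/3$. The average of $M_i^\top M_i$ is $I/3$, so that of $2\|S_i\|_F^2$ is at most $2\|M\|_F^2/3$. Hence $T(M)\le\|M\|_F^2$ in (16), and every weight function is trapped.

*Random systems.* The transition at $s-2$ does not require exact symmetry. Let $M_1,\dots,M_s$ be independent and uniformly distributed among the $n\times2n$ matrices with orthonormal rows. Each $B_i$ is almost surely invertible, so $\|A_i\|_2<1$ and we obtain an input-normal system. Let $\bar M=s^{-1}\sum_iM_i$.

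*Theorem 4:* Fix $s\ge3$, $\gamma\ge0$ and $\zeta_0>0$, and use the weights (3) with $\zeta=\zeta_0\sqrt n$. The following statements hold with probability tending to one over the system as $n\to\infty$.

(i) If $\gamma>s-2$ and $\zeta_0$ is small enough in terms of $s$ and $\gamma$, then Theorems 1 and 2 apply.

(ii) If $\gamma\le s-2$, fix a sufficiently small $a>0$ and let $\eta\le a\sqrt n$. Then, with probability tending to one as $N\to\infty$, all iterates stay within $a\sqrt n$ of $\bar M$. Every submodel is at distance at least $\sqrt n/2$ from $\bar M$.

*Proof:* The entries of $M_i$ are uncorrelated, with variance $1/(2n)$. Hence $\mathbb E\langle M_i,M_j\rangle^2=1/2$ for $i\ne j$. With probability tending to one, all these inner products are at most $n^{1/4}$ in absolute value, which we now assume. For large $n$, we may take $\Delta=2$, $\delta=\sqrt n$ and $k=n/4$. This proves (i).

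For (ii), divide $z$, the matrices and $\zeta$ by $\sqrt n$. Put $K_i=\bar M-M_i$ and $R^2=1-1/s$. Then $\sum_iK_i=0$ and $\|K_i\|_2\le2/\sqrt n$, and the Gram matrix of the $K_i$ tends to $I-\mathbf 1\mathbf 1^\top/s$. In particular, $\|K_i\|_F\to R>1/2$.

For $\|\Lambda\|_F\le R/4$, let $Y_i=2\langle K_i,\Lambda\rangle+|\Lambda\varphi|^2$. We have $\operatorname{Var}(\varphi^\top Q\varphi)\le2\|Q\|_F^2$ for any square $Q$, and both $K_i^\top K_i$ and $K_i^\top\Lambda$ have Frobenius norm $O(n^{-1/2})$. Therefore, uniformly in $\Lambda$,

$$
\mathbb E\Big|\,|(K_i+\Lambda)\varphi|^2-R^2-Y_i\Big|\to0.
$$

The function $h(q)=\rho(\sqrt q)$ is Hölder continuous with exponent $1/2$. Hence

$$
F(\bar M+\Lambda)=\frac1s\sum_i\mathbb E\,h(R^2+Y_i)+o(1).
$$

For large $n$, we have $R^2+Y_i\ge R^2/3$, and $h'''$ is bounded on $[R^2/3,\infty)$. Also, $h'(R^2)=\psi(R)/2$ and $h''(R^2)=-\beta(R)\psi(R)/(4R^2)$. With constants independent of $n$,

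$$
\frac1s\sum_i\mathbb EY_i=\|\Lambda\|_F^2,\qquad
\frac1s\sum_i\mathbb EY_i^2\le\frac{4+o(1)}s\|\Lambda\|_F^2+C\|\Lambda\|_F^3,\qquad
\mathbb E|Y_i|^3\le C\|\Lambda\|_F^3.
$$

Taylor's formula and $sR^2=s-1$ give

$$
F(\bar M+\Lambda)-F(\bar M)\ge\frac{\psi(R)}2\Big(1-\frac{\beta(R)}{s-1}\Big)\|\Lambda\|_F^2-C\|\Lambda\|_F^3-o(1).
$$

The quadratic coefficient is positive because $\beta(R)<s-1$. The same inequality holds for $J$, with $\gamma=0$. Choose $a$ and $a'$ as at the end of the proof of Theorem 3, and then $n$ so large that the term $o(1)$ is negligible at both radii. The argument given there applies with $\bar M$ in place of $0$. ∎

## IV. Conclusion

We studied how many modes reweighted sum-of-norms identification can separate, for stable systems with Gaussian inputs and input-independent switching. With a constant regressor covariance, a small $\zeta$ and a large effective rank, the weights $(r+\zeta)^{-\gamma}$ are guaranteed to leave no spurious local minimizer exactly when $\gamma>s-2$. For equally frequent modes, the number of modes that can be handled grows linearly with the effective rank, and no weight function improves this order. Joint processing of the outputs can therefore succeed where every output-by-output reweighting is trapped.

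Several points remain open. The constant between $k/2048$ and $k+2$ is not determined, and the threshold is proved sharp only for $\kappa=1$. The finite-data guarantee uses random perturbations and gives no explicit sample size. State-dependent switching is not covered.
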